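# Rigidity of Critical Scaling Limits in Long-Context Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax attention over $n$ i.i.d. keys with a smooth density on a $k$-dimensional submanifold of the sphere is known to have a non-degenerate limit at inverse temperature $n^{2/k}$. We ask which other contexts have such a limit, and which other limits exist. For arbitrary i.i.d. scores and an arbitrary temperature schedule, we prove that if the largest weight alone converges in law to a variable in $(0,1)$, then all ordered weights converge. The limit lies in one of two explicit families, whose domains of attraction we determine. For any key distribution on the sphere, and almost every query drawn from it, only the limits of the smooth model can occur, and the schedule must be $n^{2/k+o(1)}$ with $k$ an integer. The schedule $n^\alpha$ yields such a limit at almost every query if and only if $2/\alpha$ is an integer and the key distribution is rectifiable of that dimension.

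## 1. Introduction

Attention logits are rescaled with the context length so that a head behaves in the same way on short and long inputs. Given a query $q\in\mathbb S^{d-1}$, keys $x_1,\dots,x_n\in\mathbb S^{d-1}$ and an inverse temperature $\beta_n$, the weights are

$$
A_i=\frac{e^{-\beta_nT_i}}{\sum_{j=1}^n e^{-\beta_nT_j}},\qquad T_i=1-\langle q,x_i\rangle=\tfrac12|x_i-q|^2. \tag{1.1}
$$

A minimal form of length invariance is that the law of the largest weight settles down as $n\to\infty$, with neither dilution nor collapse onto one key.

Bruno, Chen, Lin, Polyanskiy and Rigollet [5] showed that this is achievable for i.i.d. keys with a smooth density on the sphere, or on a $k$-dimensional submanifold. With $\alpha=2/k$ and $\beta_n$ proportional to $n^\alpha$, the ordered weights converge to

$$
W_i=\frac{e^{-\gamma\Gamma_i^\alpha}}{\sum_{j\ge1}e^{-\gamma\Gamma_j^\alpha}}, \tag{1.2}
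$$

where $\gamma>0$ and $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process.

Formula (1.2) makes sense for every $\alpha>0$, and nothing forces learned keys to lie on a manifold. One might therefore expect rougher contexts to give other exponents and other limits, especially if the schedule is tuned to the context. This leads to our question.

> *Which key distributions admit a critical limit under some temperature schedule, and what can that limit be?*

**Our contributions.** We make no regularity assumption on the keys or on the schedule.

- **(C1)** *One weight determines everything.* If the largest weight converges to a variable in $(0,1)$, then all ordered weights converge. The limit is either (1.2) or a Poisson–Dirichlet law, possibly with an extra constant in the denominator. We give necessary and sufficient conditions for each (Theorem 3.1).

- **(C2)** *The exponent is quantized.* At almost every query drawn from the key distribution, only (1.2) can occur, and $2/\alpha$ must be an integer (Theorem 4.1). Keys of non-integer dimension have no critical limit at typical queries, even if each query gets its own schedule.

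- **(C3)** *Power-law scaling characterizes rectifiability.* The schedule $n^\alpha$ has a critical limit at almost every query exactly when the key distribution is $(2/\alpha)$-rectifiable. The rescaled attention output then converges as well (Theorem 4.2).

**Related work.** The limit (1.2) and its output counterpart are due to [5]. Hayase and Karakida [12] identify the order of the critical temperature for an arbitrary row of scores, which leaves open whether a limit law exists. Erol et al. [10] apply the three extreme-value types to contrastive softmax losses.

When $\beta_n$ is constant, the largest weight is the ratio of the maximum to the sum of an i.i.d. sequence. Its limits were found by Darling [6], with converses by Breiman [4] and Bingham and Teugels [3]. Kevei and Mason [14] treat subordinators. Limit laws for exponential sums with varying $\beta_n$ appear in the random energy model [8] and in [1, 13, 19], under regularity assumptions on the tail.

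Theorem 3.1 is a converse in which both the tail and the schedule are unknown. To our knowledge it is new, and it is the main technical result here. Its proof borrows Pólya peaks from Drasin and Shea [9] and, in one subcase, the classical idea of using the mean sum-to-maximum ratio [3]. Theorems 4.1 and 4.2 combine it with the density and tangent-measure theorems of Marstrand [15] and Preiss [18].

**Notation.** The ordered weights are $A_{(1)}\ge A_{(2)}\ge\cdots$, and $\Rightarrow$ denotes convergence in law. Let $F$ be the distribution function of $T_1$. Put $Q(v)=\inf\{t:F(t)\ge v\}$ for $0<v<1$, and $t_*=Q(0+)\ge-\infty$. Define

$$
Q_n(u)=\beta_n\big(Q(u/n)-Q(1/n)\big)\quad(0<u<n),\qquad J_n=\int_1^n e^{-Q_n(u)}\,du .
$$

Balls $B(q,r)$ are closed and Euclidean, and $\mathcal H^k$ is Hausdorff measure. Regular variation is as in [2].

**Organization.** Section 2 defines critical schedules. Sections 3 and 4 state the results for a fixed query and for typical queries, and Section 5 gives examples. The proofs are in the appendices.

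## 2. Setup

**Assumption 1 (i.i.d. scores).** The variables $T_1,T_2,\dots$ are real and i.i.d., and $(\beta_n)$ is a deterministic sequence of positive numbers. The weights are given by the first formula in (1.1).

We call the schedule $(\beta_n)$ **critical** if $A_{(1)}\Rightarrow W$ for some $W$ with $\mathbb P(0<W<1)=1$.

**Assumption 2 (spherical context).** The keys are i.i.d. from a Borel probability measure $\mu$ on $\mathbb S^{d-1}$, $d\ge2$, and $T_i=\frac12|x_i-q|^2$.

Under Assumption 2 we have $F(t)=\mu(B(q,\sqrt{2t}))$, and we speak of a schedule being critical *at $q$*.

*Typical queries.* A statement for $\mu$-almost every $q$ describes a query drawn from the same source as the keys and then held fixed. It also covers any query law that is absolutely continuous with respect to $\mu$.

*Rectifiability.* A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. Its density need not be continuous or bounded.

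## 3. Critical limits at a fixed query

### 3.1. A heuristic for why one weight suffices

Suppose that, along a subsequence, the rescaled smallest values of $T_i$ look like $g(\Gamma_1),g(\Gamma_2),\dots$, where $g$ grows polynomially. With probability about $e^{-x}$ we have $\Gamma_1\approx1$ and $\Gamma_2\approx x$. On this event $1-A_{(1)}\approx e^{-g(x)}$. So the law of $W$ near $1$ reveals the growth of $g$ at infinity.

This seems to say nothing about $g$ at finite arguments. However, multiplying the context length by $x$ moves a key from rank $u$ to rank $xu$, and it leaves the law of $W$ unchanged. Every part of $g$ can therefore be moved to infinity, where it is known, and this forces $g$ to be a power. The proof must also handle slowly growing $g$, and schedules that alternate between fast and slow growth.

### 3.2. Classification

**Theorem 3.1 (All critical limits).** *Under Assumption 1, the schedule is critical if and only if one of the following holds.*

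**(I)** *$t_*$ is finite and, for some $\alpha,\gamma>0$,*

$$
\beta_n\big(Q(u/n)-t_*\big)\to\gamma u^\alpha\qquad\text{for all }u>0 .
$$

**(II)** *For some $p>1$ and $c\ge0$,*

$$
Q_n(u)\to p\log u\quad\text{for all }u>0,\qquad J_n\to c+\frac1{p-1}.
$$

*In both cases $(A_{(1)},\dots,A_{(l)})\Rightarrow(W_1,\dots,W_l)$ for every $l$. In case* (I), *$W_i$ is given by (1.2) and $\beta_n=n^{\alpha+o(1)}$. In case* (II), *$\beta_n=n^{o(1)}$ and*

$$
W_i=\frac{\Gamma_i^{-p}}{c+\sum_{j\ge1}\Gamma_j^{-p}}. \tag{3.1}
$$

*Moreover, $c=0$ if $T_1$ is bounded below or $(\beta_n)$ is nondecreasing.*

For $c=0$, (3.1) is the Poisson–Dirichlet law $\mathrm{PD}(1/p,0)$ [17]. We call $c$ the *dust*. When it is positive, a macroscopic share of attention goes to keys whose individual weights vanish. Theorem 3.1 is proved in Appendix B.

## 4. Critical limits at typical queries

### 4.1. Arbitrary schedules

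At a single query, any law on $[0,2]$ can be the law of $T_1$. At typical queries the geometry is much more restrictive.

**Theorem 4.1 (Quantization).** *Under Assumption 2, the following holds for $\mu$-almost every $q$. If a schedule, possibly depending on $q$, is critical at $q$, then there is an integer $k\in\{1,\dots,d-1\}$ such that:*

1. *the ordered weights converge to (1.2) with $\alpha=2/k$;*
2. *$\beta_n=n^{2/k+o(1)}$;*
3. *$\mu(B(q,Rr))/\mu(B(q,r))\to R^k$ as $r\to0$, for every $R>0$.*

*In particular, the local dimension $\lim_{r\to0}\log\mu(B(q,r))/\log r$ exists and equals $k$.*

### 4.2. Power-law schedules and the attention output

For a value matrix $V$, let $\mathcal Y_n(q)=V\sum_iA_i(x_i-q)$, as in [5].

**Theorem 4.2 (Rectifiability).** *Under Assumption 2, let $\beta_n=n^\alpha$ with $\alpha>0$, and let $D$ be a Borel set with $\mu(D)>0$. The following are equivalent.*

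- (a) *The schedule is critical at $\mu$-almost every $q\in D$.*
- (b) *$k=2/\alpha$ is an integer and $\mu|_D$ is $k$-rectifiable.*

*If they hold, then for $\mu$-almost every $q\in D$,*

$$
\sqrt{\beta_n}\,\mathcal Y_n(q)\Rightarrow V\,\frac{\sum_{z\in\Pi_q}z\,e^{-|z|^2/2}}{\sum_{z\in\Pi_q}e^{-|z|^2/2}}, \tag{4.1}
$$

*where $\Pi_q$ is a homogeneous Poisson process on the tangent $k$-plane of $\mu$ at $q$.*

Thus the manifold hypothesis of [5], in its measure-theoretic form, is necessary as well as sufficient. Both theorems are proved in Appendix C.

## 5. Examples

**Fractal keys.** Suppose $\mu(B(q,r))\asymp r^s$ for $q\in\operatorname{supp}\mu$ and $r\le2$. With $\beta_n=n^{2/s}$ we have $\beta_nQ(u/n)\asymp u^{2/s}$. By Helly's theorem and Lemma A.1, every subsequential limit of $A_{(1)}$ lies in $(0,1)$, so the scale is correct.

If $s$ is not an integer, as for the middle-thirds Cantor measure on an arc, the law of $A_{(1)}$ nevertheless oscillates forever at almost every query. No other schedule is critical there either. For a bi-Lipschitz copy of the four-corner Cantor set in $\mathbb S^2$ we have $s=1$. That set is purely unrectifiable, so $n^2$ still fails at almost every query.

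**Query-dependent schedules.** There are singular measures on the circle for which adjacent short arcs of equal length have asymptotically equal mass [11]. For these, $F$ is regularly varying with index $1/2$ at every query, so $\beta_n=1/Q(1/n)$ satisfies (I). Hence Theorem 4.1 cannot be strengthened to give rectifiability.

**Logarithmic schedules.** If $F(t)=e^{-1/t}$ near $0$, then $\beta_n=p\log^2n$ satisfies (II) for every $p>1$. In contrast, $\beta_n\asymp\log n$ is never critical when $T_1$ is bounded below, because (B.3) then forces $\sum_j1/\beta_{L^j}<\infty$.

**Dust.** Let $-T_1$ be the square of a standard exponential variable. Fix $c>0$, and put $\Lambda=\log n$ and $\beta_n=(\Lambda-\log c)/\Lambda^2$ for large $n$. Then $Q_n(u)\to2\log u$, and

$$
J_n=\int_0^\Lambda e^{-s(1-s/\Lambda)}\,c^{\,2s/\Lambda-s^2/\Lambda^2}\,ds\to1+c .
$$

So (II) holds with $p=2$ and dust $c$.

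**Partial collapse.** If $F(t)=1/\log(1/t)$ near $0$ and $\beta_n=e^n$, then $A_{(1)}\Rightarrow1/\max(N,1)$, where $N$ is Poisson with mean one. This limit has an atom at $1$. The requirement $0<W<1$ therefore cannot be dropped from Theorem 3.1.

## 6. Conclusion

Convergence of one attention weight already forces the scores to have a regular extreme-value tail. At typical queries on the sphere it forces an integer dimension, and under a power-law schedule it is equivalent to rectifiability. The critical laws found in [5] are therefore the complete list at typical queries. We have not classified limits with atoms at $0$ or $1$, or limits that exist only after averaging over the query.

## Appendix A. Notation and shared lemmas

The letters $C$ and $\kappa$ denote positive constants that may change between lines, and $n$ is always large. Limits of monotone functions are taken to be right-continuous, and convergence is meant at continuity points.

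As in [5], we use Rényi's representation. The points $U_j=n\Gamma_j/\Gamma_{n+1}$, $j\le n$, are distributed as the order statistics of $n$ uniform points in $(0,n)$. We may therefore take

$$
A_{(j)}=\frac{e^{-Q_n(U_j)}}{\sum_{i\le n}e^{-Q_n(U_i)}}.
$$

A subsequence **generates** the pair $(g,c)$ if $g$ is finite on $(0,\infty)$ and, along the subsequence,

$$
Q_n\to g,\qquad J_n\to c+\int_1^\infty e^{-g}<\infty .
$$

In that case $c\ge0$ by Fatou's lemma, $g(1-)\le0\le g(1)$, and $g(u)\to\infty$ as $u\to\infty$.

**Lemma A.1 (Passing to the limit).** *Along a subsequence generating $(g,c)$, jointly for finitely many $i$,*

$$
A_{(i)}\Rightarrow\frac{e^{-g(\Gamma_i)}}{c+\sum_je^{-g(\Gamma_j)}} .
$$

*Proof.* Almost surely $U_j\to\Gamma_j$ and $g$ is continuous at $\Gamma_j$. By monotonicity, $Q_n(U_j)\to g(\Gamma_j)$.

Fix a continuity point $b>1$. The terms of the denominator with $U_j\le b$ converge almost surely to $\sum_{\Gamma_j\le b}e^{-g(\Gamma_j)}$. The rest is a sum of $n$ i.i.d. terms. Its mean is $\int_b^ne^{-Q_n}\to c+\int_b^\infty e^{-g}$, and its variance is at most $e^{-Q_n(b)}J_n$. Letting $n\to\infty$ and then $b\to\infty$ shows that the denominator converges in probability to $c+\sum_je^{-g(\Gamma_j)}$. ∎

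**Lemma A.2 (Meaning of condition (I)).** *Let $t_*$ be finite. Condition* (I) *is equivalent to*

$$
nF(t_*+y/\beta_n)\to(y/\gamma)^{1/\alpha}\qquad\text{for all }y>0. \tag{A.1}
$$

*It implies that $Q-t_*$ and $F(t_*+\cdot)$ are regularly varying at $0$, with indices $\alpha$ and $1/\alpha$, and that $\beta_n=n^{\alpha+o(1)}$.*

*Proof.* We have $nF(t_*+y/\beta_n)\ge u$ if and only if $\beta_n(Q(u/n)-t_*)\le y$. This gives the equivalence. Both convergences are locally uniform, by monotonicity.

Taking $n=\lfloor1/v\rfloor$ gives $(Q(uv)-t_*)/(Q(v)-t_*)\to u^\alpha$ as $v\to0$. Hence $\beta_n\sim\gamma/(Q(1/n)-t_*)$ is regularly varying with index $\alpha$. As $t\to0$ we can then choose $n$ with $\beta_nt\to1$, and (A.1) gives $F(t_*+yt)/F(t_*+t)\to y^{1/\alpha}$. ∎

**Lemma A.3 (Rigidity).** *Let $\mathcal G$ be a nonempty family of positive, nondecreasing, right-continuous functions on $(0,\infty)$, and let $f$ be a real function. Assume that:*

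- (i) *for all $g\in\mathcal G$ and $y>0$, some positive multiple of $g(y\,\cdot)$ lies in $\mathcal G$;*
- (ii) *for each $\varepsilon\in(0,1)$ there is $x_\varepsilon$ such that, for all $g\in\mathcal G$ and $x\ge x_\varepsilon$,*

$$
(1-\varepsilon)\,g((1-\varepsilon)x)\le f(x)\le(1+\varepsilon)\,g((1+\varepsilon)x).
$$

*Then $\mathcal G$ consists of a single function, of the form $\gamma u^\alpha$.*

*Proof.* Fix $g\in\mathcal G$ and continuity points $u,v$. Apply (ii) to a multiple of $g(\cdot/x)$ at the points $xu$ and $xv$. For large $x$,

$$
\frac{(1-\varepsilon)g((1-\varepsilon)u)}{(1+\varepsilon)g((1+\varepsilon)v)}\le\frac{f(xu)}{f(xv)}\le\frac{(1+\varepsilon)g((1+\varepsilon)u)}{(1-\varepsilon)g((1-\varepsilon)v)} .
$$

Thus $g(u)/g(v)=\lim_{x\to\infty}f(xu)/f(xv)$, which depends only on $u/v$. It follows that $g(yu)/g(u)=g(yv)/g(v)$ whenever all four arguments are continuity points. By right-continuity this holds for all $u,v,y$.

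So $g/g(1)$ is multiplicative and monotone, and $g(u)=\gamma u^\alpha$. Now (ii) gives $f(x)\sim\gamma x^\alpha$, so $f$ determines both parameters. ∎

## Appendix B. Classification: proof of Theorem 3.1

### B.1. Sufficiency

Under (II), the full sequence generates $(p\log u,c)$, and Lemma A.1 applies.

Under (I), put $G_n(u)=\beta_n(Q(u/n)-t_*)$. By Lemma A.2, there is $v_0>0$ with $Q(2v)-t_*\ge2^{\alpha/2}(Q(v)-t_*)$ for $v\le v_0$. Iterating, and using monotonicity for $u>v_0n$, gives $G_n(u)\ge\kappa u^{\alpha/2}$ on $[1,n)$. Since $Q_n=G_n-G_n(1)$, dominated convergence shows that the full sequence generates $(\gamma u^\alpha-\gamma,0)$. Lemma A.1 then gives (1.2).

In both cases $0<W_1<1$ almost surely.

### B.2. Compactness

From now on the schedule is critical. Equivalently,

$$
S_n:=1/A_{(1)}-1\Rightarrow S,\qquad 0<S<\infty\ \text{ almost surely}.
$$

**Lemma B.1.** *The sequence $J_n$ is bounded, and so is $Q_n(u)$ for each $u>0$.*

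*Proof.* Fix $b\ge1$. Let $X_{n,l}$ be the sum of $l$ independent copies of $e^{Q_n(b)-Q_n(U)}\in(0,1]$, where $U$ is uniform on $(b,n)$.

The event $U_1>b$ has probability tending to $e^{-b}$. Conditionally on it, $1+S_n$ stochastically dominates $X_{n,n}$, so $X_{n,n}$ is tight. Its variance is at most its mean, so Chebyshev's inequality forces $\mathbb EX_{n,n}\le M_b$ for some constant $M_b$. Taking $b=1$ bounds $J_n$.

For $0<a<b$, the event $\{U_1\le a,\ U_2>b\}$ has probability tending to $ae^{-b}$. Conditionally on it, $S_n$ is stochastically dominated by $e^{Q_n(a)-Q_n(b)}X_{n,n-1}$. Markov's inequality gives

$$
\liminf_n\mathbb P\big(S_n\le2M_be^{Q_n(a)-Q_n(b)}\big)\ge ae^{-b}/2 .
$$

Since $S>0$ almost surely, $Q_n(b)-Q_n(a)$ is bounded. The claim follows because $Q_n$ is monotone and $Q_n(1)=0$. ∎

Because $(L-1)e^{-Q_n(L)}\le J_n$, we can fix an integer $L\ge2$ and a constant $K$ such that $1\le Q_n(L)\le K$ for all large $n$. Different context lengths are related by

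$$
Q_{n'}(u)=\frac{\beta_{n'}}{\beta_n}\Big(Q_n(un/n')-Q_n(n/n')\Big). \tag{B.1}
$$

Take $u=L$, use Lemma B.1, and then exchange $n$ and $n'$. This gives

$$
\beta_{n'}\asymp\beta_n\qquad\text{whenever }n'\asymp n. \tag{B.2}
$$

Put $\Delta_j=Q(L^{1-j})-Q(L^{-j})$. For all $j$ beyond some $j_0$,

$$
1\le\beta_{L^j}\Delta_j\le K . \tag{B.3}
$$

By (B.2), the sequence $h_j=-\log_L\Delta_j$, $j\ge j_0$, has bounded increments. For $n=L^j$ and every integer $i\le j-j_0$, we have $Q_n(L^{i+1})-Q_n(L^i)=\beta_n\Delta_{j-i}$, and hence

$$
L^{h_j-h_{j-i}}\le Q_n(L^{i+1})-Q_n(L^i)\le K\,L^{h_j-h_{j-i}}. \tag{B.4}
$$

A **profile** is a pair $(g+a,ce^{-a})$, where $a\in\mathbb R$ and $(g,c)$ is generated by some subsequence. The shift by $a$ does not change the weights in Lemma A.1.

**Lemma B.2.** *Every subsequence has a further subsequence that generates a profile. For every profile $(g,c)$,*

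$$
S\overset{d}{=}e^{g(\Gamma_1)}\Big(c+\sum_{j\ge2}e^{-g(\Gamma_j)}\Big). \tag{B.5}
$$

*Let $y>0$, and let $\lambda$ be a limit point of $\beta_{\lfloor n/y\rfloor}/\beta_n$ along a subsequence giving $(g,c)$. Then $0<\lambda<\infty$, and $(\lambda g(y\,\cdot),c')$ is a profile for some $c'$.*

*Proof.* The first two claims follow from Lemma B.1, Helly's theorem and Lemma A.1. For the last, use (B.2) and take $n'=\lfloor n/y\rfloor$ in (B.1). Then pass to a subsequence on which $\beta_{n'}/\beta_n\to\lambda$ and both $Q_n(n/n')$ and $J_{n'}$ converge. ∎

### B.3. The tails of the limit

Define the quantiles

$$
\varphi(x)=\inf\{z:\mathbb P(-\log S>z)\le e^{-x}\},\qquad \psi(x)=\inf\{z:\mathbb P(S>z)\le e^{-x}\}.
$$

They depend only on the law of $S$, so they allow us to compare different profiles.

**Lemma B.3.** *Let $(g,c)$ be a profile, set $g(0)=g(0+)$, and let $0\le a<b$. Then*

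$$
\varphi(x)\le g(b)-g(a)\qquad\text{if }a+(1+b)e^{-b}\le e^{-x}, \tag{B.6}
$$

$$
\varphi(x)\ge-g(a)-\log\Big(2c+2\int_b^\infty e^{-g}\Big)\qquad\text{if }ae^{-b}>2e^{-x}, \tag{B.7}
$$

$$
\psi(x)\ge c\,e^{g(x-1)}\qquad\text{if }x>1. \tag{B.8}
$$

*Proof.* Represent $S$ by (B.5). Then $-\log S\le g(\Gamma_2)-g(\Gamma_1)$. Also $\mathbb P(\Gamma_1<a)\le a$ and $\mathbb P(\Gamma_2>b)=(1+b)e^{-b}$. This proves (B.6).

The event $\{\Gamma_1\le a,\ \Gamma_2>b\}$ has probability $ae^{-b}$ and is independent of the points beyond $b$. By Markov's inequality, $S\le2e^{g(a)}(c+\int_b^\infty e^{-g})$ with probability at least $ae^{-b}/2$. This proves (B.7).

Finally, (B.8) follows from $S\ge ce^{g(\Gamma_1)}$. ∎

For a profile without dust, take $a=1$ and $b=x-1$ in (B.7). Monotonicity of $g$ gives, for $x>2$ and $0<\varepsilon<1$,

$$
\varphi(x)\ge(1-\varepsilon)g(x-1)-g(1)-\log\Big(2\int_1^\infty e^{-\varepsilon g}\Big). \tag{B.9}
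$$

### B.4. Fast and slow growth cannot alternate

Call $\xi\in\mathbb R$ an *upper slope* if $h_j-h_i-\xi(j-i)$ is bounded above over $j_0\le i\le j$. Call it a *lower slope* if this quantity is bounded below.

**Lemma B.4.** *Either some $\xi>0$ is a lower slope, or every $\xi>0$ is an upper slope.*

*Proof.* Otherwise there are $0<\xi_1<\xi_2$, neither of which is an upper or a lower slope. For $\xi\in\{\xi_1,\xi_2\}$, the sequence $e_j=h_j-\xi j$ has bounded increments. It also has arbitrarily large rises and falls beyond every index.

Take a rise of size at least $N$, followed later by a fall of size at least $N$. On the interval spanning both, the maximum of $e$ exceeds both endpoint values by at least $N$. It is therefore attained at distance at least $N/C$ from both ends. So there are indices $j\to\infty$ at which $e$ is maximal over centred windows of diverging length. The same holds for minima. These indices are Pólya peaks [9].

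*Minima for $\xi_1$.* At these indices, $h_j-h_{j-i}\le\xi_1i$ eventually, for every fixed $i\in\mathbb Z$. Generate a profile along $n=L^j$. Summing (B.4) gives $g(v)-g(u)\le Cv^{\xi_1}$ for all $0<u<v$. After a shift, $g(0+)=0$ and $0\le g(v)\le Cv^{\xi_1}$.

By (B.6), $\varphi(x)\le g(2x)$ for large $x$. The sum $\Sigma=\sum_je^{-g(\Gamma_j)}$ satisfies

$$
\mathbb Ee^\Sigma=\exp\int_0^\infty\big(e^{e^{-g}}-1\big)<\infty .
$$

Since $S\le e^{g(\Gamma_1)}(c+\Sigma)$, we get $\psi(x)\le e^{g(2x)}(c+2x)$ for large $x$. Thus

$$
\max\{\varphi(x),\log\psi(x)\}\le Cx^{\xi_1}\qquad\text{for large }x. \tag{B.10}
$$

*Maxima for $\xi_2$.* Here $h_j-h_{j-i}\ge\xi_2i$ eventually, for every fixed $i$. So (B.4) gives a profile with $g(u)\ge\kappa u^{\xi_2}$ for $u\ge L$. If it has dust, (B.8) gives $\log\psi(x)\ge\kappa x^{\xi_2}$ for large $x$. If it has none, (B.9) gives $\varphi(x)\ge\kappa x^{\xi_2}$ for large $x$. Either bound contradicts (B.10). ∎

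### B.5. A positive lower slope gives case (I)

Let $\xi>0$ be a lower slope. Then $\Delta_j\le CL^{-\xi(j-i)}\Delta_i$ for $j_0\le i\le j$. Hence $t_*$ is finite and

$$
Q(L^{1-i})-t_*=\sum_{j\ge i}\Delta_j\asymp\Delta_i .
$$

Write $j(v)=\lfloor\log_L(1/v)\rfloor$. By (B.2) and (B.3), there is $v_0>0$ such that

$$
G_n(u):=\beta_n\big(Q(u/n)-t_*\big)\asymp\frac{\Delta_{j(u/n)}}{\Delta_{j(1/n)}}\qquad\text{uniformly for }0<u\le v_0n .
$$

In particular $\liminf_nG_n(u)>0$ for each $u$. Using monotonicity for $u>v_0n$, we also obtain

$$
G_n(u)\le Cu^\xi\quad(0<u\le2),\qquad G_n(u)\ge\kappa u^\xi\quad(1\le u<n). \tag{B.11}
$$

Since $Q_n=G_n-G_n(1)$, dominated convergence shows that no profile has dust.

Let $\mathcal G$ be the set of functions $g$ such that $(g,0)$ is a profile and $g(0+)=0$. By the first bound in (B.11), these are exactly the subsequential limits of $G_n$. They are positive. With constants independent of $g$, they satisfy $g(1)\le C$ and $g(u)\ge\kappa u^\xi$ for $u\ge1$.

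We apply Lemma A.3 with $f=\varphi$. Hypothesis (i) follows from Lemma B.2. For (ii), inequalities (B.6) and (B.9) give

$$
(1-\varepsilon/2)\,g(x-1)-C_\varepsilon\le\varphi(x)\le g((1+\varepsilon)x)
$$

for large $x$, uniformly on $\mathcal G$. The constant $C_\varepsilon$ can be absorbed because $g(x-1)\ge\kappa(x-1)^\xi$.

Therefore $\mathcal G=\{\gamma u^\alpha\}$, with $\alpha\ge\xi>0$. The whole sequence $G_n$ converges to this function, which is (I).

### B.6. Slow growth gives case (II)

Assume now that every $\xi>0$ is an upper slope.

*Step 1. The schedule is slowly varying.* For $L^j\le n<L^{j+1}$, fixed $i\ge1$ and large $n$,

$$
Q_n(L^i)\le\beta_n\sum_{l=-1}^{i-1}\Delta_{j-l}\le C\sum_{l=-1}^{i-1}L^{h_j-h_{j-l}}\le CL^{i/2}.
$$

So every profile satisfies $g(u)=O(\sqrt u)$ at infinity. Apply (B.7) with $(a,b)=(e^{2-x},1)$, and (B.6) with $(a,b)=(e^{-x-1},2x)$. For large $x$ this gives

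$$
-g(e^{2-x})-C\le\varphi(x)\le-g(e^{-x-1})+C\sqrt x .
$$

Consequently the quantity

$$
\omega:=\limsup_{x\to\infty}\frac{-g(e^{-x})}{x}=\limsup_{x\to\infty}\frac{\varphi(x)}x
$$

is the same for all profiles. We show that $0<\omega<\infty$.

For each $N$, infinitely many $j$ satisfy $h_{j+i}\le h_j+1$ for all $1\le i\le N$. Otherwise $h$ would rise by $1$ within $N$ steps of every large index, and $1/(2N)$ would not be an upper slope. Generate a profile along $n=L^j$ for such $j$, with $N\to\infty$. By (B.4), eventually $Q_n(L^{1-i})-Q_n(L^{-i})\ge1/L$ for each $i\ge1$. Hence $\omega>0$.

For each $N$, infinitely many $j$ also satisfy $h_{j+i}\ge h_j-1$ for all $1\le i\le N$. Otherwise $h$ would fall by $1$ within $N$ steps of every large index. As its increments are bounded, $-1/N$ would be an upper slope. Summing (B.4) would then give a profile that is bounded above, contradicting $\int_1^\infty e^{-g}<\infty$. Along such $j$, with $N\to\infty$, (B.4) gives $Q_n(L^{1-i})-Q_n(L^{-i})\le KL$. Hence $\omega<\infty$.

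Replacing $g$ by $\lambda g(y\,\cdot)$ multiplies $\omega$ by $\lambda$. So every $\lambda$ in Lemma B.2 equals $1$. It follows that $\beta_{\lfloor n/y\rfloor}/\beta_n\to1$ for all $y$, whence $\beta_n=n^{o(1)}$. Moreover,

$$
\text{if }(g,c)\text{ is a profile and }y>0,\text{ then }(g(y\,\cdot),c_y)\text{ is a profile for some }c_y. \tag{B.12}
$$

*Step 2. Either all profiles have dust or none does.* For a profile, set

$$
I(y)=\int_y^\infty e^{-g},\qquad m(y)=e^{g(y)}I(y).
$$

The function $m$ is unchanged by shifts, and Lemma B.1 gives $m(1)\le M$ with one constant $M$ for all profiles. By (B.12), $m(y)\le My$ for all $y>0$. Since $-I'/I=1/m$ almost everywhere, we obtain

$$
e^{-g(2y)}\le I(y)/y\le I(1)\,y^{-1-1/M}\qquad(y\ge1). \tag{B.13}
$$

Write the right side of (B.5) as $ce^{g(\Gamma_1)}+S^0$. Given $\Gamma_1$, the variable $S^0$ is a Poisson sum of terms in $[0,1]$, with mean $m(\Gamma_1)$. Choose $\eta>0$ with $(e^\eta-1)M=1/2$. Since $e^{\eta z}-1\le(e^\eta-1)z$ on $[0,1]$,

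$$
\mathbb Ee^{\eta S^0}\le\mathbb Ee^{\Gamma_1/2}=2 .
$$

For $x>1$, each of the events $S^0>3x/\eta$ and $\Gamma_1>x+1$ therefore has probability at most $e^{-x-1}$. Together with (B.8), this gives, for every profile,

$$
ce^{g(x-1)}\le\psi(x)\le ce^{g(x+1)}+3x/\eta . \tag{B.14}
$$

If one profile has dust, then (B.13) and (B.14) give $\psi(x)/x\to\infty$. The upper bound in (B.14) then forces every profile to have dust.

*Step 3. No profile has dust.* In this case $\bar s=\mathbb ES\in(0,\infty)$. Compute this mean from the profile $(g(y\,\cdot),0)$:

$$
\bar s=\mathbb E\,\frac{m(y\Gamma_1)}y=y^{-2}\int_0^\infty m(v)e^{-v/y}\,dv\qquad\text{for all }y>0 .
$$

Uniqueness of Laplace transforms gives $m(v)=\bar sv$ almost everywhere. Hence $I(v)=I(1)v^{-1/\bar s}$, and $g(v)=p\log v+\text{const}$ with $p=1+1/\bar s$. For a generated pair the constant is zero, because $g(1-)\le0\le g(1)$.

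*Step 4. Every profile has dust.* Apply Lemma A.3 with $f=\psi$ to the family of all functions $ce^g$, where $(g,c)$ is a profile. Hypothesis (i) follows from (B.12). Hypothesis (ii) follows from (B.14) and $\psi(x)/x\to\infty$.

So $ce^{g(u)}=c_0u^p$, with the same $c_0$ and $p$ for all profiles. Every generated pair thus equals $(p\log u,c_0)$, and integrability of $e^{-g}$ gives $p>1$.

In both Step 3 and Step 4 the generated pair is unique. By Lemma B.2 the full sequence generates it, which is (II).

### B.7. Absence of dust

Assume (II). If $T_1$ is bounded below, then $Q(2/n)-Q(1/n)\to0$, so $\beta_n\to\infty$. Under either hypothesis in the last sentence of Theorem 3.1, there are therefore infinitely many $n$ with $\beta_n=\max_{n'\le n}\beta_{n'}$.

Fix $p'\in(1,p)$. Since $Q_n$ converges locally uniformly, there is $v_0>0$ with

$$
\beta_{\lfloor1/v\rfloor}\big(Q(2v)-Q(v)\big)\ge p'\log2\qquad\text{for }v\le v_0 .
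$$

For the above values of $n$, this yields $Q_n(2u)-Q_n(u)\ge p'\log2$ on $[1,v_0n]$. Hence $e^{-Q_n(u)}\le Cu^{-p'}$ on $[1,n)$, and dominated convergence gives $c=0$. This completes the proof of Theorem 3.1. ∎

## Appendix C. Typical queries: proofs of Theorems 4.1 and 4.2

For a Radon measure $\nu$ on $\mathbb R^d$, put $\nu_{z,r}(E)=\nu(z+rE)$. A *tangent measure* of $\nu$ at $z$ is a nonzero Radon measure that is a vague limit of $a_i\nu_{z,r_i}$, with $a_i>0$ and $r_i\to0$. We use three published results.

- **(G1)** (Besicovitch; [16, Theorem 2.12 and Corollary 2.14].) For Radon measures $\nu$ and $\mu$, the ratio $\nu(B(q,r))/\mu(B(q,r))$ has a finite limit as $r\to0$, for $\mu$-almost every $q$. If $\nu=\mu|_D$ with $D$ Borel, the limit is $1$ at $\mu$-almost every $q\in D$.

- **(G2)** (Preiss; [16, Theorem 14.16].) For $\mu$-almost every $q$, if $\nu$ is a tangent measure of $\mu$ at $q$ and $z\in\operatorname{supp}\nu$, then $\nu_{z,1}$ is also a tangent measure of $\mu$ at $q$.

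- **(G3)** (Marstrand and Preiss; [7, Theorem 1.1 and Chapter 4].) Let $s>0$ and let $\nu$ be a nonzero Radon measure. The limit of $\nu(B(z,r))/r^s$ as $r\to0$ exists in $(0,\infty)$ for $\nu$-almost every $z$ if and only if $s$ is an integer and $\nu$ is $s$-rectifiable. In that case, for $\nu$-almost every $z$, we have $r^{-s}\nu_{z,r}\to\theta\mathcal H^s|_P$ vaguely, for some $\theta>0$ and some $s$-plane $P$.

### C.1. Proof of Theorem 4.1

Discard a $\mu$-null set so that $q\in\operatorname{supp}\mu$, (G2) holds at $q$, and

$$
\liminf_{r\to0}\mu(B(q,r))/r^{d-1}>0 .
$$

The last property is (G1) applied to surface measure. The null set does not depend on the schedule. At such a query, $t_*=0$ and $Q(v)\le Cv^{2/(d-1)}$.

Let $(\beta_n)$ be critical at $q$. In either case of Theorem 3.1, $Q_n(2)$ has a positive limit. Since $Q_n(2)\le\beta_nQ(2/n)$, we get $\beta_n\ge\kappa n^{2/(d-1)}$. This excludes (II). Hence (I) holds, with $s:=2/\alpha\le d-1$, and Lemma A.2 gives

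$$
\frac{\mu(B(q,Rr))}{\mu(B(q,r))}\to R^s\qquad\text{as }r\to0,\text{ for all }R>0. \tag{C.1}
$$

It remains to show that $s$ is an integer. This is a tangent-measure argument in the manner of Preiss [18].

By (C.1), the measures $\mu_{q,r}/\mu(B(q,r))$ are locally bounded as $r\to0$. They give mass one to $B(0,1)$, so a tangent measure $\nu$ exists. Again by (C.1), every tangent measure at $q$ gives $B(0,R)$ a mass proportional to $R^s$. This holds first for radii whose spheres are null, and then for all radii by monotonicity.

By (G2), the same applies to $\nu_{z,1}$ for each $z\in\operatorname{supp}\nu$. Thus $\nu(B(z,R))=a(z)R^s$ for all $R$, with $0<a(z)<\infty$. Applying (G3) to $\nu$ shows that $s$ is an integer. The statement about local dimension follows from (C.1). ∎

### C.2. Proof of Theorem 4.2

Let $q\in\operatorname{supp}\mu$ and $s=2/\alpha$. By Theorem 3.1, the schedule $n^\alpha$ is critical at $q$ if and only if (I) holds with this same $\alpha$. By (A.1) and monotonicity of $F$, this is equivalent to the existence of $\lim_{t\to0}F(t)t^{-1/\alpha}$ in $(0,\infty)$. Equivalently,

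$$
\lim_{r\to0}\mu(B(q,r))/r^s\quad\text{exists in }(0,\infty). \tag{C.2}
$$

By (G1), at almost every $q\in D$, condition (C.2) holds for $\mu$ if and only if it holds for $\mu|_D$. The equivalence of (a) and (b) now follows from (G3).

Assume (b), and put $r_n=\beta_n^{-1/2}=n^{-1/k}$. By (G1) and (G3), at almost every $q\in D$ we have (C.2) and

$$
n\,\mu_{q,r_n}\to\theta\mathcal H^k|_P\qquad\text{vaguely}.
$$

Let $z_i=(x_i-q)/r_n$. For continuous, compactly supported $f\ge0$,

$$
\mathbb Ee^{-\sum_if(z_i)}=\Big(1-\int(1-e^{-f})\,d\mu_{q,r_n}\Big)^n\to\exp\Big(-\theta\int_P(1-e^{-f})\,d\mathcal H^k\Big).
$$

So $\sum_i\delta_{z_i}$ converges in law to a Poisson process $\Pi_q$ of intensity $\theta$ on $P$. By (1.1),

$$
\sqrt{\beta_n}\,\mathcal Y_n(q)=V\,\frac{\sum_iz_ie^{-|z_i|^2/2}}{\sum_ie^{-|z_i|^2/2}} .
$$

Condition (C.2) gives $\mu(B(q,r))\le Cr^k$ for all $r>0$. The expected number of $z_i$ in $B(0,R)$ is therefore at most $CR^k$, and

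$$
\lim_{R\to\infty}\sup_n\mathbb E\sum_{|z_i|>R}(1+|z_i|)e^{-|z_i|^2/2}=0 .
$$

The same tail bound holds for $\Pi_q$. Truncating with a continuous cutoff shows that the numerator and denominator converge jointly in law. The limiting denominator is positive almost surely, which proves (4.1). ∎
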